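# Steady Flight of Non-Stop Carriers for Static Suspension: From Hamiltonian Cycles to Laman Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ non-stop carriers can hold a load still by modulating internal forces along the $n$ edges of a Hamiltonian cycle on the cable attachment points. This work determines how many edges are needed if the flight must also be *steady*, meaning that each carrier keeps its altitude, speed and cable tension exactly constant. The cables are straight, massless and of fixed length, with one cable per point. The constructions assume that the weight can be carried by vertical cable forces, and the main lower bound does not.

A Hamiltonian cycle with no three consecutive points aligned supports a steady flight if and only if all points are at the same height. For points in generic spatial position, a connected graph needs at least $\lceil 7n/4\rceil-1$ edges, whatever the turning rates and directions. This bound is attained for every $n\ge4$. For such points, a steady flight in which all carriers turn the same way exists if and only if every point lies in a circuit of the planar rigidity matroid. The graph may also be the load itself, a flexible linkage of ball-jointed bars, in which case the bound applies to every possible planner.

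## I. Introduction

Cables allow several aircraft to share a load with little added hardware, and fixed-wing aircraft offer long endurance. Since these aircraft cannot hover, they must fly coordinated loops whenever the load has to stay still. If the load is a point mass, they can simply circle above it [3], [4]. For a rigid body, three is the least possible number of carriers [2].

Gabellieri, Shen, Paolucci and Franchi [1] gave a construction for every $n\ge3$. They apply sinusoidal internal forces along a Hamiltonian cycle and choose the phases by edge coloring. The carriers never stop, but their speeds and altitudes generally oscillate. For an even number of cables attached uniformly around a horizontal planar load, [1] shows that a carrier has constant speed exactly when the cycle makes a right angle at its attachment point. The analysis for general $n$, the optimization of the phases, and richer internal forces are left open there.

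Later work uses the whole nullspace of the grasp matrix [5] or adds feedback on the load [6], without guaranteeing constant speed or altitude. Level flight is obtained in [7] by varying the cable lengths. All these treatments of extended loads assume a rigid body.

A winged carrier would ideally fly a level circle at constant speed and constant tension, so that its controls never change. We call such a flight *steady*, and we ask which graphs can replace the Hamiltonian cycle to produce one. The question has a direct mechanical meaning. The construction of [1] transmits its internal forces only along the edges of the cycle, so it applies equally to a closed chain of bars with ball joints. We are therefore also asking which flexible loads can be held still in steady flight.

The results are as follows. In the existence statements, the weight is assumed to be supportable by vertical cable forces.

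1. **Hamiltonian cycles (Proposition 1).** Consider a cycle with no three consecutive points aligned. If the load is horizontal, setting the phase of each edge equal to its heading gives a steady flight, with no condition of parity, symmetry or orthogonality. Otherwise no choice of forces along the cycle gives level flight at constant speeds.
2. **Co-rotating carriers (Proposition 2).** For generic spatial positions, a steady flight with a common turning direction exists if and only if every vertex lies in a Laman circuit. The load is three-dimensional, but the criterion is that of *planar* rigidity.
3. **The least number of edges (Proposition 3).** For generic spatial positions, level flight with constant tensions requires $\lceil7n/4\rceil-1$ edges in a connected graph, and $2n-2\lfloor n/4\rfloor$ edges in an arbitrary graph. Steady flights attain both bounds for every $n\ge4$. This does not follow from the second result, because opposite turning directions make more graphs feasible (Example 1).
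4. **Varying tensions (Proposition 4).** For generic positions and almost all vertical distributions of the weight, level flight at constant speeds still requires $3n/2$ edges.

Several tools are borrowed. Internal forces along pairs of points go back to [8], and [1] notes that its nullspace matrix is a transposed rigidity matrix. We use the theorem of Pollaczek-Geiringer and Laman [9], [10] and the projective invariance of statics [11]. It is classical that projecting a spatial framework along the direction of its loads gives a planar self-stress (see, e.g., [12]). Here that direction is complex. Isotropic coordinates and behavior at infinity are also used to study flexible graphs in [13]. Our equations are dual to those of the linearly constrained frameworks of [14]. The theorems there allow the constraint directions to be generic, whereas ours are confined to two fixed complex directions.

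Sec. II states the problem and Sec. III proves the results. Sec. IV gives the algorithm, Sec. V works out an example, and Sec. VI lists what remains open.

## II. Problem Statement

### A. Kinematics

The attachment points are distinct and are held at positions $b_1,\dots,b_n\in\mathbb R^3$ in the world frame, where $e_3$ points upward. Cable $i$ is straight and massless and has fixed length $L_i>0$. It applies the force $f_i\ne0$ at $b_i$. Its tension $T_i$, its direction $q_i$ and the position $p_i$ of its carrier are

$$T_i=\|f_i\|,\qquad q_i=f_i/T_i,\qquad p_i=b_i+L_iq_i. \tag{1}$$

### B. Statics

Let $\Gamma=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with $m$ edges. For $\lambda\in\mathbb C^E$ define

$$(N\lambda)_i=\sum_{k:\,ik\in E}\lambda_{ik}\,(b_i-b_k).$$

These vectors have zero sum over each connected component of $\Gamma$. We consider cable forces of the form

$$f_i(t)=f_{0i}+(N\lambda(t))_i,\qquad \lambda(t)\in\mathbb R^E. \tag{2}$$

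The constant *base forces* $f_{0i}$ balance gravity, so $\sum_if_{0i}=m_Lg\,e_3$, where $m_L>0$ is the mass of the load. They are called *vertical* if $f_{0i}=w_ie_3$ with all $w_i>0$.

Equation (2) describes two situations.

- **Rigid load.** The edges are the internal-force directions selected by the planner. For a Hamiltonian cycle, (2) is the parametrization of [1], up to a scaling of each $\lambda_{ik}$. Vertical base forces are available when, seen from above, the center of mass is interior to the convex hull of the attachment points.
- **Linkage.** The edges are rigid bars, connected by ball joints at the points $b_i$, and $w_i$ is the weight lumped at joint $i$. Then (2), with vertical base forces, is the equilibrium condition of the joints. Every way of holding the linkage still has this form.

A *flight* is a $C^1$ trajectory (2), defined for $t\ge0$, along which all $f_i$ are nonzero and all speeds $\|\dot p_i\|$ have a positive lower bound. It is *level* if each carrier has constant altitude. It is *steady* if it is level and each carrier also has constant speed and constant tension. These constants may differ between carriers.

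**Problem.** Determine which graphs admit a steady flight, and the least number of edges of such a graph.

Any flight requires $m\ge n$, by the reasoning that excludes two carriers in [2]. If vertex $i$ has degree at most one, then $f_i$ stays on a line. Hence $q_i$ is constant or confined to half of a great circle, where it cannot move forever at a speed bounded away from zero. The cycle of [1] is therefore optimal for non-stop flight.

## III. Proposed Methodology

### A. Preliminaries on Planar Rigidity

A graph is *sparse* if every subgraph on $k\ge2$ vertices has at most $2k-3$ edges. A *Laman circuit* is a minimal graph that is not sparse. It has $k\ge4$ vertices and $2k-2$ edges. For example, a *wheel*, formed by a cycle and a hub adjacent to all its vertices, is a Laman circuit. The smallest wheel is $K_4$.

Given points $\pi_i\in\mathbb C^2$, a *self-stress* is a vector $\omega\in\mathbb C^E$ such that $\sum_{k:\,ik\in E}\omega_{ik}(\pi_i-\pi_k)=0$ for every $i$. We use the following theorem.

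**Fact 1** ([9], [10]). *If the coordinates of the $\pi_i$ are algebraically independent over $\mathbb Q$, then a graph has no nonzero self-stress if and only if it is sparse.*

The theorem is usually stated for real points. It concerns the non-vanishing of minors that are integer polynomials in the coordinates, so it holds for complex points too. It implies that the support of a self-stress is a union of Laman circuits. It also implies that each Laman circuit carries a self-stress that is nonzero on all its edges.

The positions $b_i$ are called *generic* if their $3n$ coordinates are algebraically independent over $\mathbb Q$. Our proofs use only that finitely many nonzero polynomials do not vanish. The statements for generic positions therefore hold on an open set of full measure.

### B. Steady Flights as Complex Stresses

Let $\mathrm j$ be the imaginary unit. On $\mathbb C^3$ we use the linear coordinates

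$$x^{+}=x_1+\mathrm jx_2,\qquad x^{-}=x_1-\mathrm jx_2,\qquad x^z=x_3 .$$

Put $a_i=b_i^+$ and $h_i=b_i^z$, so that $b_i^-=\bar a_i$. For generic positions, the $3n$ numbers $a_i,\bar a_i,h_i$ are algebraically independent over $\mathbb Q(\mathrm j)$.

In a level flight, $q_i$ moves on a horizontal circle:

$$q_i^\pm=r_ie^{\pm\mathrm j\theta_i(t)},\qquad q_i^z=s_i,\qquad r_i>0. \tag{3}$$

If the speed is constant, then $\theta_i(t)=\xi_it+\theta_i(0)$ with $\xi_i\ne0$. The sign $\sigma_i\in\{+,-\}$ of $\xi_i$ is the *sense* of carrier $i$. The flight is *co-rotating* if all senses agree. The rates $|\xi_i|$ need not agree.

Fix $\sigma\in\{+,-\}^V$. A vector $\omega\in\mathbb C^E$ is *balanced at $i$* if

$$(N\omega)_i^{-\sigma_i}=0,\qquad (N\omega)_i^z=0. \tag{4}$$

It is a *$\sigma$-stress* if it is balanced at every vertex. Its *amplitude* at $i$ is $\alpha_i(\omega)=(N\omega)_i^{\sigma_i}$. Thus (4) says that

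$$(N\omega)_i=\tfrac12\alpha_i(\omega)\,(1,\,-\sigma_i\mathrm j,\,0). \tag{5}$$

**Lemma 1.**

(a) *If a steady flight with senses $\sigma$ exists, then there is a $\sigma$-stress with all amplitudes nonzero.*

(b) *Conversely, let $\omega$ be such a $\sigma$-stress and let the base forces be vertical. Then, for all $A,\xi>0$,*

$$\lambda(t)=2A\operatorname{Re}\big(\omega e^{\mathrm j\xi t}\big) \tag{6}$$

*gives a steady flight with senses $\sigma$. The tension, turning radius and speed of carrier $i$ are*

$$T_i=\sqrt{w_i^2+A^2|\alpha_i|^2},\qquad R_i=L_iA|\alpha_i|/T_i,\qquad \|\dot p_i\|=\xi R_i. \tag{7}$$

*Proof.* (a) For $\nu>0$, consider the average

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\big(f(t)-f_0\big)e^{-\mathrm j\nu t}\,dt .$$

It exists because $f$ is a trigonometric polynomial. It lies in the complex image of $N$, so it equals $N\omega^\nu$ for some $\omega^\nu\in\mathbb C^E$.

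By (3), its $i$-th block is zero if $|\xi_i|\ne\nu$. If $|\xi_i|=\nu$, then the coordinate $\sigma_i$ of that block has modulus $T_ir_i>0$, and the other two coordinates vanish. The sum of the $\omega^\nu$ over the distinct rates $\nu$ is the required $\sigma$-stress.

(b) By (5) and (6), $f_i^z=w_i$ and $f_i^{\sigma_i}=A\alpha_ie^{\mathrm j\xi t}$. The claims follow from (1). ∎

Each amplitude is a linear function on the space of $\sigma$-stresses, and a complex vector space is not a finite union of proper subspaces. To apply (b), it therefore suffices to find, for each vertex separately, a $\sigma$-stress with nonzero amplitude there.

### C. Level Flights with Varying Tensions

If the tensions may vary, the forces need not be sinusoidal. The same equations then appear in a limit of imaginary time.

For $Y\subseteq V$, let $E_Y$ be the set of edges with at least one endpoint in $Y$. Define

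$$M_Y:\mathbb C^{E_Y}\to\mathbb C^{2|Y|},\qquad M_Y\omega=\big((N\omega)_i^{-\sigma_i},\,(N\omega)_i^z\big)_{i\in Y}.$$

**Lemma 2.** *Suppose that a level flight with constant speeds and senses $\sigma$ exists.*

(a) *If $M_Y$ is injective, then its image contains $c=(f_{0i}^{-\sigma_i},f_{0i}^z)_{i\in Y}$.*

(b) *There is a nonzero $\sigma$-stress.*

*Proof.* Put $\eta_i(t)=e^{-\mathrm j\sigma_i\theta_i(t)}=\eta_i(0)e^{-\mathrm j|\xi_i|t}$. Since $f_i$ is parallel to $q_i$, (3) gives

$$f_i^{-\sigma_i}-\eta_i^2f_i^{\sigma_i}=0,\qquad f_i^z-\frac{s_i}{r_i}\,\eta_if_i^{\sigma_i}=0 .$$

Substitute (2) into these equations for $i\in Y$. The result is a linear system $M(t)\lambda+c(t)=0$ in the unknowns indexed by $E_Y$. Its coefficients are entire functions of $t$.

The system is solvable for every real $t\ge0$, so the augmented matrix $[M(t)\ \ c(t)]$ has rank at most $|E_Y|$ for these $t$. Its minors are entire, and hence the same rank bound holds for all complex $t$.

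Take $t=-\mathrm j\tau$ and let $\tau\to+\infty$. Every $\eta_i$ tends to zero, so the augmented matrix tends to $[M_Y\ \ c]$. The limit also has rank at most $|E_Y|$, which proves (a).

If there were no nonzero $\sigma$-stress, then $M_V$ would be injective. By (a), some $\omega$ would satisfy $(N\omega)^z_i=f_{0i}^z$ for all $i$. Summing over $i$ would give $0=m_Lg$. This proves (b). ∎

**Lemma 3.** *Suppose that $\omega$ is balanced at $i$, and that it vanishes on all edges at $i$ except for one edge or two non-parallel edges on which it is nonzero. Then it is nonzero on two edges, and both are horizontal.*

*Proof.* The vector $(N\omega)_i$ is nonzero. By (5), its real and imaginary parts span the horizontal plane. Both parts lie in the real span of the edges at $i$ on which $\omega$ is nonzero. ∎

### D. Hamiltonian Cycles

Let $\Gamma$ be a Hamiltonian cycle. Number its vertices consecutively modulo $n$, and let edge $i$ join $i$ to $i+1$. As in Assumption 1 of [1], suppose that no three consecutive attachment points are aligned. The positions need not be generic.

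**Proposition 1.**

(a) *Suppose that all $h_i$ are equal and that the base forces are vertical. Write $a_{i+1}-a_i=\ell_ie^{\mathrm j\vartheta_i}$ with $\ell_i>0$. Then, for all $A,\xi>0$,*

$$\lambda_i(t)=\frac{2A}{\ell_i}\cos(\xi t+\vartheta_i) \tag{8}$$

*gives a co-rotating steady flight, with $|\alpha_i|=2|\sin(\vartheta_i-\vartheta_{i-1})|$ in (7).*

(b) *If the $h_i$ are not all equal, then there is no level flight with constant speeds, for any base forces and any $\lambda(t)$.*

*Proof.* (a) Let all senses be $+$, and put $\omega_i=1/(\bar a_{i+1}-\bar a_i)=e^{\mathrm j\vartheta_i}/\ell_i$. Then

$$(N\omega)_i^z=0,\qquad (N\omega)_i^-=1-1=0,\qquad \alpha_i=e^{2\mathrm j\vartheta_{i-1}}-e^{2\mathrm j\vartheta_i}.$$

The amplitudes are nonzero because consecutive edges are not parallel. Lemma 1(b) applies, and (6) becomes (8).

(b) Such a flight would give a nonzero $\sigma$-stress $\omega$, by Lemma 2(b). If $\omega_{i-1}\ne0$, then Lemma 3 shows that $\omega_i\neq0$ and that edges $i-1$ and $i$ are horizontal. Going around the cycle, we find that all edges are horizontal, a contradiction. ∎

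Part (a) covers the uniformly attached planar load of [1] for every $n\ge3$. On the perimeter of a regular polygon, with equal weights and cable lengths, all carriers fly circles of the same radius at the same speed. With the coloring of [1], all speeds are constant only if every corner of the cycle is a right angle, and on a circle this forces $n=4$.

### E. Co-Rotating Carriers

**Proposition 2.** *Let the positions be generic and the base forces vertical. A co-rotating steady flight exists if and only if every vertex of $\Gamma$ belongs to a Laman circuit contained in $\Gamma$.*

*Proof.* Complex conjugation turns $\sigma$-stresses into $(-\sigma)$-stresses, so we may take all senses to be $+$. Equations (4) then read

$$\sum_k\omega_{ik}(\bar a_i-\bar a_k)=0,\qquad \sum_k\omega_{ik}(h_i-h_k)=0 .$$

They say that $\omega$ is a self-stress of the planar framework $\pi_i=(\bar a_i,h_i)\in\mathbb C^2$, to which Fact 1 applies.

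If a flight exists, Lemma 1(a) gives a self-stress with all amplitudes nonzero. Its support meets every vertex and is a union of Laman circuits.

Conversely, let $v$ belong to a Laman circuit. Choose a self-stress supported on that circuit and nonzero on all its edges. Its entries can be taken in the field $K$ generated over $\mathbb Q(\mathrm j)$ by the $\bar a_i$ and $h_i$, since it solves a linear system over $K$. Its amplitude at $v$ is

$$\alpha_v=\sum_k\omega_{vk}(a_v-a_k). \tag{9}$$

This is a nonzero linear form in $a_1,\dots,a_n$ with coefficients in $K$. The $a_i$ are algebraically independent over $K$, so $\alpha_v\neq0$. Lemma 1(b) and the observation after it complete the proof. ∎

The hypothesis of a common sense cannot be dropped.

**Example 1.** Take four vertices $v,u_1,u_2,u_3$ and the five edges $vu_1,vu_2,vu_3,u_1u_2,u_2u_3$. At each $u_s$ attach a copy of $K_4$ with three new vertices. The resulting graph has 13 vertices.

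A Laman circuit has no cut vertex, since otherwise it would have at most $2k-4$ edges on $k$ vertices. The five central edges form a sparse graph, so $v$ lies in no Laman circuit. For generic positions and vertical base forces, there is thus no co-rotating steady flight.

Now give $v,u_1,u_2,u_3$ the sense $+$ and the other nine vertices the sense $-$. We first define $\omega$, with entries in $K$, on the central edges. Choose nonzero values on the three edges at $v$ that balance $v$. Then choose the values on $u_1u_2$ and $u_2u_3$ so that the vertical resultants at $u_1$ and $u_3$ vanish. The vertical resultant at $u_2$ vanishes too, because the resultants have zero sum.

Put $\varphi_s=(N\omega)^-_{u_s}$. We have $\varphi_1,\varphi_3\ne0$, because the two edges at $u_1$, and the two at $u_3$, are not parallel in the planar framework $\pi$. Balance of force and moment in that framework gives $\sum_s\varphi_s=\sum_sh_{u_s}\varphi_s=0$. Since $h_{u_1}\ne h_{u_3}$, it follows that $\varphi_2\ne0$ as well.

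By the proof of Proposition 2, each attached $K_4$ carries a stress for the common sense $-$, with four nonzero amplitudes. Scale it so that its amplitude at $u_s$ is $-\varphi_s$, and add it to $\omega$. The sum is a $\sigma$-stress. Its amplitudes at the nine outer vertices are nonzero by construction. Its amplitudes at $v,u_1,u_2,u_3$ come from the central edges alone, and are nonzero by the argument used for (9). Hence a steady flight exists.

### F. The Least Number of Edges

In Example 1, each $K_4$ absorbs a horizontal force at its vertex $u_s$ and so acts as a support for the rest of the graph. A lower bound must allow for this effect. The next lemma allows arbitrary horizontal forces on a whole set $X$ of vertices.

**Lemma 4.** *Let the positions be generic, let $X\subseteq V$, and let $E'\subseteq E$. Form a graph from $(V,E')$ by joining a new vertex $o$ to every vertex of $X$, and suppose that this graph is sparse. Then, for every $\sigma$, the only $\omega\in\mathbb C^{E'}$ satisfying*

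$$(N\omega)^z_i=0\quad(i\in V),\qquad (N\omega)_i^{-\sigma_i}=0\quad(i\in V\setminus X) \tag{10}$$

*is $\omega=0$.*

*Proof.* The claim is that a matrix has full column rank. Its entries are polynomials over $\mathbb Q(\mathrm j)$ in the coordinates of the $b_i$, so it suffices to prove the claim for one choice of positions.

Take $b_i=(x_i,0,h_i)$, with the real numbers $x_i,h_i$ algebraically independent. The coordinates $+$ and $-$ of $(N\omega)_i$ now coincide, and both equal

$$\varphi_i=\sum_k\omega_{ik}(x_i-x_k).$$

Let $\omega$ satisfy (10), so that $\varphi_i=0$ for $i\notin X$. Apply the projective transformation

$$\pi_i=\Big(\frac1{x_i},\frac{h_i}{x_i}\Big),\qquad \pi_o=0,\qquad \omega'_{ik}=x_ix_k\,\omega_{ik}.$$

Using $\sum_k\omega_{ik}(h_i-h_k)=0$, we obtain

$$\sum_{k\in V}\omega'_{ik}(\pi_i-\pi_k)=\sum_{k\in V}\omega_{ik}\,(x_k-x_i,\ h_ix_k-h_kx_i)=-\varphi_i\,(1,h_i)=-x_i\varphi_i\,\pi_i .$$

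Set $\omega'_{io}=x_i\varphi_i$ for $i\in X$. Then every vertex of $V$ is in equilibrium. So is $o$, because the resultants have zero sum. Thus $\omega'$ is a self-stress of the enlarged graph.

The coordinates of the $\pi_i$, $i\in V$, are algebraically independent. After a generic translation, which does not change the self-stresses, this is true of all $n+1$ points. Fact 1 gives $\omega'=0$, and hence $\omega=0$. ∎

We can now state the main result. Its lower bounds make no assumption on the speed profiles beyond the non-stop condition.

**Proposition 3.** *Let the positions be generic. If $\Gamma$ admits a level flight with constant tensions, for any base forces, then*

$$m\ge 2n-2\lfloor n/4\rfloor. \tag{11}$$

*If $\Gamma$ is also connected, then*

$$m\ge\lceil 7n/4\rceil-1. \tag{12}$$

*For every $n\ge4$, there is a graph attaining (11) and a connected graph attaining (12) that admit co-rotating steady flights for all generic positions and all vertical base forces.*

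*Proof.* For $S\subseteq V$, let $\beta(S)$ be the cyclomatic number of the subgraph induced by $S$. This is its number of edges, minus $|S|$, plus its number of components. The cyclomatic number does not increase on passing to a subgraph. We first prove that $\beta(V)\ge3n/4$.

Choose a set $X\subseteq V$ that is maximal under inclusion subject to $\beta(X)\ge3|X|/4$. The empty set satisfies this inequality, so $X$ exists. Suppose, for a contradiction, that $Y=V\setminus X$ is nonempty.

*Step 1: a sparse graph.* Let $F$ consist of a spanning tree of each component of the subgraph induced by $X$. Put $E'=F\cup E_Y$, and let $\beta'$ denote cyclomatic numbers in $(V,E')$. For every nonempty $Y'\subseteq Y$, the maximality of $X$ gives

$$\beta'(X\cup Y')=\beta(X\cup Y')-\beta(X)<\tfrac34|Y'|. \tag{13}$$

Also $\beta'(X)=0$.

Join a new vertex $o$ to every vertex of $X$. We check that the resulting graph is sparse. Take $X'\subseteq X$ and $Y'\subseteq Y$, with $k=|X'|+|Y'|\ge1$, and put $\beta_0=\beta'(X'\cup Y')$. The set $X'\cup Y'$ spans at most $k-1+\beta_0$ edges of $E'$.

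- By (13), $\beta_0\le|Y'|$. The set $X'\cup Y'\cup\{o\}$ therefore spans at most $k-1+|Y'|+|X'|=2(k+1)-3$ edges.
- If $k\ge4$, then (13) gives $\beta_0<3k/4\le k-1$. Hence $\beta_0\le k-2$, and $X'\cup Y'$ spans at most $2k-3$ edges.
- If $k=2$ or $k=3$, the bound $2k-3$ holds because the graph is simple.

Thus Lemma 4 applies to $X$ and $E'$.

*Step 2: reduction to $E'$.* In a level flight with constant tensions there are constants $c_i,\rho_i$ such that

$$f_i^z=c_i,\qquad f_i^+f_i^-=\rho_i^2 .$$

The vertical resultants of the edges inside $X$ have zero sum on each component of the subgraph induced by $X$. No edge is horizontal, so the same vertical resultants can be produced using only the edges of $F$: solve for their coefficients one leaf at a time.

Make this replacement at each time $t$, keeping the coefficients on $E_Y$. It changes neither the forces at the vertices of $Y$ nor any vertical component. The new coefficients $\lambda'(t)$ therefore belong to the complex algebraic set

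$$Z=\Big\{\lambda'\in\mathbb C^{E'}:\ (f_0+N\lambda')_i^z=c_i\ \ (i\in V),\quad (f_0+N\lambda')_i^+\,(f_0+N\lambda')_i^-=\rho_i^2\ \ (i\in Y)\Big\}.$$

*Step 3: $Z$ is finite.* Suppose that $Z$ contains a sequence whose norms tend to infinity. Divide its terms by their norms and pass to a convergent subsequence. The limit is a vector $\omega\ne0$ with

$$(N\omega)^z_i=0\quad(i\in V),\qquad (N\omega)_i^+\,(N\omega)_i^-=0\quad(i\in Y).$$

At each $i\in Y$ one of the two factors vanishes, so $\omega$ satisfies (10) for some $\sigma$. This contradicts Lemma 4.

Hence $Z$ is bounded. A bounded complex affine algebraic set is finite, because by Noether normalization one of dimension $d\geq1$ maps polynomially onto $\mathbb C^d$.

For $i\in Y$, the continuous function $f_i(t)$ therefore takes finitely many values and is constant. Carrier $i$ is then at rest, a contradiction. We conclude that $X=V$.

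*Step 4: the bounds.* For a connected graph, $\beta(V)=m-n+1$. Thus

$$m\ge n-1+\lceil3n/4\rceil=2n-1-\lfloor n/4\rfloor,$$

which is (12).

Steps 1–3 did not use the sum of the base forces, so they apply to each component of an arbitrary graph. A component with $n_s$ vertices has at least $2n_s-1-\lfloor n_s/4\rfloor$ edges. In a simple graph this forces $n_s\ge4$, and so the component has at least $2n_s-2\lfloor n_s/4\rfloor$ edges. Summing over the components gives (11).

*Step 5: sharpness.* Split the vertices into $\lfloor n/4\rfloor$ groups, each of size at least four, and place a wheel on each group. This uses $2n-2\lfloor n/4\rfloor$ edges. Adding $\lfloor n/4\rfloor-1$ edges connects the wheels and gives equality in (12). In both graphs every vertex lies in a Laman circuit, so Proposition 2 applies. ∎

### G. A Lower Bound Without Constant Tensions

Allowing the tensions to vary does not bring the number of edges back near $n$.

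**Proposition 4.** *Let the positions be generic. There is no level flight with constant speeds in either of the following cases:*

(a) *$\Gamma$ is sparse, and the base forces are arbitrary;*

(b) *$m<3n/2$, and the base forces are vertical, with $(w_1,\dots,w_n)$ outside a finite union of proper subspaces of $\mathbb R^n$ that depends only on $\Gamma$ and the positions.*

*Proof.* (a) Lemma 4 with $X=\emptyset$ shows that there is no nonzero $\sigma$-stress for any $\sigma$. Apply Lemma 2(b).

(b) Let $m(S)$ be the number of edges inside $S$. Choose $X$ maximal subject to $m(X)\ge3|X|/2$. Since $m<3n/2$, the set $Y=V\setminus X$ is nonempty. For every nonempty $Y'\subseteq Y$,

$$m(X\cup Y')-m(X)<\tfrac32|Y'|. \tag{14}$$

Hence some vertex of $Y'$ has at most two neighbors in $X\cup Y'$.

Fix $\sigma$ and let $\omega\in\ker M_Y$. Start with $Y'=Y$ and take such a vertex. No edge is horizontal and no two edges are parallel, so Lemma 3 shows that $\omega$ vanishes on all edges at that vertex. Remove the vertex from $Y'$ and repeat. We obtain $\omega=0$, so $M_Y$ is injective.

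By Lemma 2(a), a level flight with constant speeds and senses $\sigma$ requires $(0,w_i)_{i\in Y}\in\operatorname{im}M_Y$. This is a linear condition on the weights. Since there are finitely many $\sigma$, it remains to show that the condition is nontrivial.

If a component of $\Gamma$ lies inside $Y$, the condition forces the weights of that component to have zero sum, so it is nontrivial.

Otherwise, assign to each $i\in Y$ the first edge of a shortest path from $i$ to $X$. On these $|Y|$ edges, the $|Y|$ equations $(N\omega)_i^{-\sigma_i}=0$ form a triangular matrix when the vertices are ordered by distance from $X$. Its diagonal is nonzero because no edge is vertical. The solutions in $\mathbb C^{E_Y}$ therefore form a space of dimension $|E_Y|-|Y|$, which is less than $|Y|/2$ by (14). The admissible vectors $(w_i)_{i\in Y}$ lie in a linear image of that space, hence in a proper subspace. ∎

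When $4$ divides $n$, disjoint copies of $K_4$ show that the threshold $3n/2$ cannot be raised if disconnected graphs are allowed.

## IV. Algorithm and Remarks

### A. Algorithm to Generate Steady Flights

The input consists of $\Gamma$, the positions, vertical base forces, and an amplitude $A>0$. The positions need not be generic.

1. Form the complex $2n\times m$ matrix of (4), with all senses $+$, and compute its kernel.
2. If some $\alpha_i$ vanishes on the whole kernel, stop. By Lemma 1(a), no co-rotating steady flight exists.
3. Otherwise choose $\omega$ in the kernel with all $\alpha_i\neq0$. Almost every choice works.
4. Compute the forces from (2) and (6), and the trajectories from (1).

For generic positions, feasibility can also be decided from the graph alone in polynomial time, using Proposition 2 and the pebble game [15].

If the cable lengths can be chosen before the flight, take $L_i=RT_i/(A|\alpha_i|)$ and $\xi=v/R$. By (7), all carriers then have any prescribed turning radius $R$ and speed $v$. In the fixed-wing planner of [1], such a flight has zero cost, zero flight-path angle and constant bank angle.

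### B. Remarks

**Remark 1 (Closed form on a wheel).** The optimal graphs of Proposition 3 need no linear solver. Label the hub $0$ and number the rim cyclically. Put $d_k=(\bar a_k-\bar a_0,\,h_k-h_0)$ and $[k,l]=\det(d_k,d_l)$. Then

$$\omega_{k,k+1}=\frac1{[k,k+1]},\qquad \omega_{0k}=\frac{[k-1,k+1]}{[k-1,k]\,[k,k+1]}-\omega_{k-1,k}-\omega_{k,k+1}$$

is the usual planar self-stress of a wheel, evaluated at complex points. Equilibrium on the rim follows from the identity

$$[k,k+1]\,d_{k-1}+[k-1,k]\,d_{k+1}=[k-1,k+1]\,d_k .$$

Equilibrium at the hub follows because the resultants have zero sum.

**Remark 2 (Rigid and flexible loads).** For a rigid load, the planner may use any pairs of points, and (11) counts how many pairs it needs. For a linkage, (12) cannot be avoided by any planner. The linkages attaining (12) have at least $3n-m-6=n+\lfloor n/4\rfloor-5$ internal degrees of freedom, and yet they can be held still. In contrast, a cube frame and a square grid of bars are sparse. In generic spatial position, Proposition 4(a) shows that they cannot be held still by level flight at constant speeds.

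**Remark 3 (Exact and approximate steadiness).** The lower bounds concern exactly constant quantities. Suppose that the load is not horizontal, the base forces are vertical, and the horizontal projections of consecutive edges of a Hamiltonian cycle are linearly independent. Rule (8), applied to these projections, gives $f_i^+=A\alpha_ie^{\mathrm j\xi t}$ and $f_i^z=w_i+O(A)$. The relative variation of each speed is then $O(A)$ as $A\to0$. By Proposition 1(b), however, the flight is never exactly level with constant speeds.

## V. A Worked Example

Consider a saddle-shaped linkage with five joints and eight bars, the number given by (12) for $n=5$. Its graph is a wheel, with

$$b_0=0,\qquad b_k=\big(\cos\tfrac{k\pi}2,\ \sin\tfrac{k\pi}2,\ (-1)^k\big),\quad k=1,\dots,4 .$$

It has at least one internal degree of freedom. Take

$$\omega_{0k}=\mathrm j^{-k},\qquad \omega_{k,k+1}=\tfrac14(\mathrm j-1)\,\mathrm j^{-k}.$$

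At joint 4,

$$(N\omega)_4=(1,0,1)+\tfrac{\mathrm j-1}4\,(1,-1,2)-\tfrac{\mathrm j+1}4\,(1,1,2)=\tfrac12(1,-\mathrm j,0).$$

By symmetry the same value is obtained at every rim joint, and the resultant at the hub is $-2(1,-\mathrm j,0)$. Thus $\alpha_1=\dots=\alpha_4=1$ and $\alpha_0=-4$.

Give each rim joint the weight $w$ and the hub the weight $4w$. The cable forces are

$$f_k=(A\cos\xi t,\ A\sin\xi t,\ w),\qquad f_0=4\,(-A\cos\xi t,\ -A\sin\xi t,\ w),$$

where $f_0$ here denotes the force at the hub. With equal cable lengths $L$, all five carriers fly level circles of radius $LA/\sqrt{w^2+A^2}$ at the same speed. The hub carrier is half a turn out of phase with the others. Every tension is constant, and the linkage is in equilibrium at all times.

## VI. Conclusions and Future Work

A Hamiltonian cycle has the fewest edges possible for non-stop flight. With vertical base forces and no three consecutive points aligned, it also gives steady flight exactly when the load is horizontal. In generic spatial position, the least number of edges of a connected graph rises from $n$ to $\lceil7n/4\rceil-1$, and co-rotating flight is characterized by Laman circuits.

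Two questions remain open. The first is to characterize combinatorially the graphs that admit a steady flight with arbitrary senses. Example 1 shows that they form a strictly larger class than the co-rotating ones. The second is to find the exact bound for connected linkages when speeds and altitudes are constant but tensions may vary. For generic positions and almost all weights, it lies between $3n/2$ and $\lceil7n/4\rceil-1$.

The results concern exact equilibrium in an ideal model. Stability under disturbances, cable interference, aerodynamics and experimental validation have not been addressed.
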